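# Exact optimal accuracy for smooth eigenvectors in Gaussian weak-factor models

Claude

*Autonomous unpublished manuscript*

## Summary

Eigenvectors of time-varying covariance and spectral density matrices are usually estimated by diagonalizing local averages and aligning the results. We determine the best accuracy that any method can achieve when the dimension is proportional to the sample size. The setting is a Gaussian locally stationary dynamic factor model with a fixed number of factors of bounded strength, equicontinuous loadings and white noise of known variance. The largest solution of one matrix equation gives the exact optimal risk at every time and frequency, and a sharp threshold for nontrivial estimation, with no condition on eigenvalue crossings. The lower bound holds even if the model is known up to a rotation. A spectral estimator that does not know the loadings attains it, to any fixed accuracy, in polynomial time. If all factors are above the threshold, the eigenvalue curves are recovered consistently. If they also separate somewhere in every interval, continuous time-varying eigenvectors are matched and signed through the crossings with optimal accuracy.

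*Some key words:* Dynamic factor model; Local stationarity; Matrix-valued function; Phase transition; Spiked covariance; Weak factor.

## 1. Introduction

For a time-invariant covariance matrix, the limits of principal component analysis are known exactly. Suppose that $T$ independent Gaussian vectors in $\mathbb R^N$ have covariance $I+\lambda\Pi\Pi^{\rm T}$, where $\Pi$ is a unit vector, and that $N/T\to\gamma$. The squared inner product of $\Pi$ with the leading sample eigenvector tends to

$$
(\lambda^2-\gamma)_+/(\lambda^2+\gamma\lambda); \tag{1}
$$

see Baik et al. (2005) for the phase transition and Paul (2007) for the eigenvector. Donoho et al. (2018) derived optimal eigenvalue shrinkage from this formula, and Onatski (2012) developed its counterpart for weak factors.

In time series the object of interest is a matrix-valued function $\Sigma(x)$, where $x$ is time, frequency or both. Its eigenvalue functions, or eigencurves, may cross, and its eigenvector functions, or eigenfunctions, rotate. Motta et al. (2023) recovered smooth eigenfunctions by diagonalizing a local average and then matching and signing neighbouring eigenvectors with their $\sqrt2$-rule. Their consistency theorems require either $N/T\to0$ or noise that is negligible relative to the factors. In their application $N=132$ and $T$ is about 630, so a local window is not long relative to the dimension. Formula (1) does not say what is possible in such a regime. Applied to one window, it ignores everything that the rest of the sample reveals about a rotating eigenvector.

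In this paper we find the replacement for (1). We assume Gaussian data, a fixed number of factors of bounded strength, equicontinuous loadings, standard white noise and $\gamma=N/T$ of order one. Let $\Sigma(x)$ be the time-varying spectral density of the common component, and let $Q$ be the largest real symmetric solution, with $0\preceq Q\prec I$, of

$$
Q(I-Q)^{-1}=\frac1\gamma\int \Sigma(x)Q\Sigma(x)\{I+Q\Sigma(x)\}^{-1}\,dx. \tag{2}
$$

We prove three asymptotic statements.

First, the optimal squared Frobenius risk for $\Sigma(x)$ over the rotations of a given model is

$$
\mathcal R(x)={\rm tr}\{\Sigma(x)^2\}-{\rm tr}[\{Q\Sigma(x)\}^2]. \tag{3}
$$

One estimator attains it, to any fixed accuracy, for all models in the class and all $x$.

Second, no estimator of an eigenvector $\Pi(x)$ whose eigenvalue is bounded away from zero has squared overlap above $\Pi(x)^*Q\Pi(x)$ on average over rotations. Moreover, $Q\ne0$ exactly when the largest eigenvalue of $M\mapsto\int\Sigma M\Sigma\,dx$ exceeds $\gamma$.

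Third, if $Q$ is bounded below on the factor spaces, the whole function $\Sigma(\cdot)$ can be recovered up to one rotation. The overlap bound is then attained at separated eigenvalues. Under a mild identifiability condition it is also attained along continuous time-varying eigenfunctions, including at the crossings.

The estimator differs from local smoothing in that it weights the local periodograms by matrices rather than scalars. This produces a symmetric eigenproblem that couples all times and frequencies. We show that an oracle posterior mean is almost a null vector of one such problem, and that the problem has only boundedly many small eigenvalues. A few eigenvectors therefore contain what the oracle knows.

The closest earlier results are Bayesian. Lelarge & Miolane (2019) and Miolane (2017) computed the minimum mean squared error for low-rank matrices with known product priors. Reeves (2020) allowed general couplings between finitely many components. For a step function $\Sigma$ known up to rotation, (2) is a fixed-point equation of the kind that arises in that theory, which does not supply an efficient or adaptive estimator. Aubin et al. (2019) and Zhang & Mondelli (2024) derived spectral methods for structured rank-one models from message passing. In the latter paper the noise covariances are known, and the spectral gap rests on a condition that is checked numerically.

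We borrow from these works the idea of reading a Bayesian fixed-point equation as an eigenproblem. We also use the device of a small side observation (Barbier, 2021). Our spectral gap comes from the norm bounds of Lehner (1999) and Bandeira et al. (2023), which Bandeira et al. (2024) applied to other phase transitions. To our knowledge, the exact risk for an unknown continuous matrix-valued function of arbitrary fixed rank, its adaptive attainment and the reconstruction of the eigencurves are new.

Throughout, $\|A\|$, $\|A\|_1$ and $\rho(A)$ are the Frobenius, trace and spectral norms. We write $A^*$ for the conjugate transpose, $\langle A,B\rangle={\rm tr}(A^*B)$, and $A\preceq B$ if $B-A$ is positive semidefinite. All proofs are in the Supplementary Material, which follows § 4.

## 2. Nonparametric estimation by coupled eigenproblems

### 2.1. *The model and the matrix equation*

We observe $Y=(Y_1,\ldots,Y_T)=X+Z$, where

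$$
Y_t=X_t+Z_t,\qquad X_t=\sum_{k\in\mathbb Z}B_k(t/T)f_{t-k}. \tag{4}
$$

The $B_k(u)$ are real $N\times r$ matrices, and the vectors $f_t\sim\mathcal N(0,I_r)$ and $Z_t\sim\mathcal N(0,I_N)$ are all independent. For $x=(u,\omega)$, put

$$
B(x)=\sum_kB_k(u)e^{-2\pi{\rm i}k\omega},\qquad \Sigma(x)=B(x)B(x)^*.
$$

Integrals in $x$ are over $[0,1]^2$. Model (4) is a locally stationary dynamic factor model (Dahlhaus, 2000; Eichler et al., 2011). If $B$ does not depend on $\omega$, then $\Sigma(u)$ is a time-varying covariance, as in Motta et al. (2011). If $B$ does not depend on $u$, then $\Sigma(\omega)$ is a spectral density, as in Forni et al. (2000).

*Condition* 1. As $N\to\infty$, the ratio $\gamma=N/T$ stays in a fixed compact subset of $(0,\infty)$.

*Condition* 2. The integer $r$ is fixed. For a fixed $L$ and a fixed nondecreasing function $\varpi$ with $\varpi(0+)=0$, we have $\|B(x)\|\le L$ and $\|B(x)-B(x')\|\le\varpi(|x-x'|)$ on $[0,1]\times\mathbb R$.

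Let $\mathcal B_N$ be the class defined by Condition 2. Eigencurves may cross, coincide or vanish, and the span of the loadings may have any dimension. Let $\tau$ be the largest eigenvalue of $M\mapsto\int\Sigma(x)M\Sigma(x)\,dx$ on real symmetric matrices.

**Proposition 1.** *Under Conditions 1 and 2 the following hold.*

(i) *Equation* (2) *has a largest solution $Q$. Writing $\Psi(Q)$ for the right-hand side of* (2), *it is the decreasing limit of $Q_0=I$, $Q_{k+1}=I-\{I+\Psi(Q_k)\}^{-1}$.*

(ii) *For a constant $c$ depending only on the conditions,*

$$
c^{-1}(\tau-\gamma)_+\le\rho(Q)\le c(\tau-\gamma)_+^{1/2},\qquad \int{\rm tr}\{(Q\Sigma)^2\}\,dx\ge\gamma\|Q\|^2.
$$

(iii) *The range and the null space of $Q$ are invariant under every $\Sigma(x)$.*

### 2.2. *Estimating the matrix-valued function*

The estimator has one tuning parameter, an integer $m\ge2r$. Put $D=m^3$. Divide time into the blocks $\mathcal T_b=\{t:(b-1)/m<t/T\le b/m\}$, of sizes $n_b$, for $b=1,\ldots,m$. For $0\le k<n_b$, let $e_{bk}\in\mathbb C^T$ have entries $n_b^{-1/2}e^{-2\pi{\rm i}kt/n_b}$ on $\mathcal T_b$ and zero elsewhere.

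A cell is a pair $j=(b,l)$ with $0\le l<m$. Put $x_j=(b/m,l/m)$ and $\Omega_j=\sum_ke_{bk}e_{bk}^*$, summing over the $k$ for which $k/n_b$ is at distance less than $1/(2m)$ from $l/m$, modulo one. The $\Omega_j$ are mutually orthogonal projections. The cell $\bar j=(b,-l\bmod m)$ gives the complex conjugate of $\Omega_j$.

Consider arrays $a=\{a_0,(a_j)\}$ of $D\times D$ matrices, with $a_0$ real symmetric, $a_j$ Hermitian, $a_{\bar j}=\overline{a_j}$, $\rho(a_0)\le m$ and $\rho(a_j)\le1$. Fix a finite set $\mathcal A_m$ of such arrays that is $1/m$-dense in the maximum of the spectral norms.

*Step* 1. Draw an independent $N\times T$ standard Gaussian matrix $W$, and put $Y^{(1)}=Y+W/m$ and $Y^{(2)}=Y-mW$. The two copies have independent noise, as in Rasines & Young (2023). Form the local periodograms $C_j=N^{-1}Y^{(1)}\Omega_jY^{(1){\rm T}}$.

*Step* 2. For each $a\in\mathcal A_m$, diagonalize the real symmetric operator

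$$
\mathcal H_a(v)=va_0-\sum_jC_j\,v\,a_j,\qquad v\in\mathbb R^{N\times D}. \tag{5}
$$

Retain the eigenvectors whose eigenvalues are strictly below the $(D^2+1)$th smallest. Let $P$ be the orthogonal projection onto the span of all columns of all retained eigenvectors.

*Step* 3. For $(b-1)/m<u\le b/m$, with $u=0$ assigned to the first block, put

$$
\widehat\Sigma(u,\omega)=P\Big\{\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\widehat\Gamma_{bk}\,e^{-2\pi{\rm i}k\omega}-(1+m^2)I\Big\}P,
$$

where $\widehat\Gamma_{bk}=n_b^{-1}\sum_{t:\,t,t-k\in\mathcal T_b}Y^{(2)}_tY^{(2){\rm T}}_{t-k}$.

For fixed $m$, the rank of $P$ is bounded, and the procedure solves a fixed number of symmetric eigenproblems of size $ND$. That number grows very rapidly with $m$. The construction shows what is attainable in polynomial time; practical use would need a much smaller family of arrays.

### 2.3. *Estimating eigencurves and smooth eigenfunctions*

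The matrix $\widehat\Sigma$ estimates $P\Sigma P$, which has distorted eigenvalues and eigenvectors. Equation (2) allows the distortion to be estimated and removed.

*Step* 4. Let $g(y)=y_+^2/(1+y_+)$, and let $h(y)=\{(y^2+4y)^{1/2}-y\}/2$ be the inverse of $q\mapsto q^2/(1-q)$. For $\kappa>0$, define

$$
Q^\sharp=h\Big[\frac1\gamma\int g\{\widehat\Sigma(x)\}\,dx\Big],\qquad
\Sigma^\sharp(x)=(Q^\sharp+\kappa I)^{-1/2}\,\widehat\Sigma(x)\,(Q^\sharp+\kappa I)^{-1/2}.
$$

A unit eigenvector $p$ of $\Sigma^\sharp(x)$ gives the estimates

$$
\widehat\lambda=p^*\Sigma^\sharp(x)p,\qquad \widehat\Pi=(Q^\sharp)^{1/2}p/\|(Q^\sharp)^{1/2}p\|. \tag{6}
$$

For a time-varying covariance of known rank $r$, trajectories are obtained by applying the matching and signing of Motta et al. (2023) to $\Sigma^\sharp(u)=\Sigma^\sharp(u,0)$.

*Step* 5. Cut $[0,1]$ into intervals of length $\ell$. In each, select a point that maximizes the smallest gap among the $r+1$ largest eigenvalues of $\Sigma^\sharp$, and take the $r$ leading eigenvectors there. Give them the labels and signs that bring them closest to those of the preceding interval. This defines step functions $p_1(u),\ldots,p_r(u)$, and (6) gives $\widehat\lambda_j(u)$ and $\widehat\Pi_j(u)$.

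## 3. Asymptotic estimation theory

### 3.1. *The exact risk*

The lower bound allows the statistician to know $B$ up to an orthogonal transformation of $\mathbb R^N$.

**Theorem 1.** *Assume Condition 1, and take any sequences $B\in\mathcal B_N$ and $x\in[0,1]^2$. Let $O$ be uniform on the orthogonal group, and let the data follow* (4) *with loadings $OB$. Estimators may be randomized and may depend on $B$.*

(i) *Every estimator $\widetilde\Sigma$ satisfies $\mathbb E\|\widetilde\Sigma-O\Sigma(x)O^{\rm T}\|^2\ge\mathcal R(x)-o(1)$.*

(ii) *Let $\Pi$ be a unit eigenvector of $\Sigma(x)$ whose eigenvalue is bounded away from zero. Every unit-vector estimator $\widetilde\Pi$ satisfies $\mathbb E(|\widetilde\Pi^*O\Pi|^2-\Pi^*Q\Pi)_+\to0$.*

The bounds therefore hold at the least favourable rotation. For rotation-equivariant estimators, which include local and dynamic principal components, they hold at $B$ itself.

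**Theorem 2.** *Under Conditions 1 and 2, the estimator of Steps 1–3 satisfies*

$$
\lim_{m\to\infty}\limsup_{N\to\infty}\sup_{B\in\mathcal B_N}\mathbb E\sup_x\Big|\,\|\widehat\Sigma(x)-\Sigma(x)\|^2-\mathcal R(x)\Big|=0, \tag{7}
$$

$$
\lim_{m\to\infty}\limsup_{N\to\infty}\sup_{B\in\mathcal B_N}\mathbb E\sup_{x,x'}\|B(x)^*(P-Q)B(x')\|=0. \tag{8}
$$

Thus nothing is lost asymptotically by not knowing the eigencurves, their crossings or the motion of the eigenvectors. By Proposition 1(ii), the integrated risk of the zero estimator can be improved by an amount bounded away from zero if and only if $\liminf(\tau-\gamma)>0$.

### 3.2. *Eigencurves and eigenfunctions*

The next condition says that all factors are above the threshold.

*Condition* 3. For a fixed $\delta>0$, we have $v^*Qv\ge\delta\|v\|^2$ for every $x$ and every $v$ in the range of $\Sigma(x)$.

For example, let $B=UA$, where $U$ has $d$ orthonormal columns and $A(\cdot)$ does not depend on $N$. Suppose that the real and imaginary parts of the matrices $A(x)A(x)^*$ have no nontrivial common invariant subspace in $\mathbb R^d$. By Proposition 1(iii), $U^{\rm T}QU$ is either zero or positive definite. Condition 3 then holds for large $N$ whenever $\gamma$ converges to a limit below $\tau$.

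**Theorem 3.** *Assume Conditions 1–3 and let $\epsilon>0$. There are $m$ and $\kappa$, depending only on $\epsilon$ and the constants in the conditions, such that for all large $N$ the following hold with probability at least $1-\epsilon$.*

(i) *For one real orthogonal matrix $J$,*

$$
\sup_x\|\Sigma^\sharp(x)-J\Sigma(x)J^{\rm T}\|\le\epsilon,\qquad \rho(Q^\sharp-JQJ^{\rm T})\le\epsilon.
$$

*In particular, all ordered eigencurves are estimated uniformly to within $\epsilon$.*

(ii) *Whenever the $j$th largest eigenvalue of $\Sigma(x)$, $j\le r$, is at distance at least $\delta$ from the others, the estimate* (6) *based on the $j$th eigenvector of $\Sigma^\sharp(x)$ satisfies*

$$
|\widehat\Pi_j(x)^*\Pi_j(x)|^2\ge\Pi_j(x)^*Q\Pi_j(x)-\epsilon .
$$

To follow eigenfunctions through crossings, they must be identifiable.

*Condition* 4. We have $B=\Pi(u)\,{\rm diag}\{\lambda_1(u),\ldots,\lambda_r(u)\}^{1/2}$, where $\lambda_j\ge\delta$ and the columns $\Pi_j$ are real, orthonormal and have modulus of continuity $\varpi$. For every $\ell>0$ there is a $g_\ell>0$, independent of $N$, such that every interval of length $\ell$ contains a point where the $\lambda_j$ differ pairwise by at least $g_\ell$.

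This restricts neither the number of coalescing points nor their order of contact.

**Corollary 1.** *Assume Conditions 1–4 and let $\epsilon>0$. There are $m$, $\kappa$ and $\ell$ such that, for all large $N$, with probability at least $1-\epsilon$ and after one relabelling and one choice of signs that do not depend on $u$, the estimates of Step 5 satisfy*

$$
|\widehat\lambda_j(u)-\lambda_j(u)|+\big|\widehat\Pi_j(u)^{\rm T}\Pi_j(u)-\{\Pi_j(u)^{\rm T}Q\Pi_j(u)\}^{1/2}\big|\le\epsilon
$$

*for all $j\le r$ and all $u\in[0,1]$.*

By Theorem 1(ii), this overlap is optimal at every point, including the coalescing points.

## 4. Application to three models

In each example the iteration of Proposition 1 reduces to scalar iterations, and we take $\gamma$ to be fixed.

If $\Sigma$ is constant, then $Q$ has the same eigenvectors as $\Sigma$ and its eigenvalues are given by (1). Formula (3) becomes the optimal Frobenius loss of Donoho et al. (2018).

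Next, let $\Pi_1(u)=(\cos2\pi u,\sin2\pi u)^{\rm T}$ and $\Pi_2(u)=(-\sin2\pi u,\cos2\pi u)^{\rm T}$ in an unknown plane of $\mathbb R^N$. Let $\lambda_1$ and $\lambda_2$ be positive and continuous with period $1/4$. Then $Q$ is $q$ times the projection onto the plane. If $\int(\lambda_1^2+\lambda_2^2)\le2\gamma$ then $q=0$, and otherwise

$$
\frac{2\gamma}{1-q}=\int_0^1\Big\{\frac{\lambda_1(u)^2}{1+q\lambda_1(u)}+\frac{\lambda_2(u)^2}{1+q\lambda_2(u)}\Big\}\,du.
$$

If the eigencurves agree on no interval, both eigenfunctions have optimal squared overlap $q$ at all times. This is so however often the eigencurves cross, and even if $\lambda_2$ is everywhere far below the threshold $\gamma^{1/2}$ in (1).

Finally, consider the stationary one-factor model

$$
X_t=(\lambda/d)^{1/2}\sum_{k=1}^dU_kf_{t-nk},\qquad n=3d^2,
$$

with orthonormal $U_1,\ldots,U_d$. Then $Q$ is $q$ times the projection onto their span, where

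$$
q=(\lambda^2-\gamma d)_+/(\lambda^2+\gamma d\lambda).
$$

By Benaych-Georges & Nadakuditi (2012), an eigenvalue separates from the noise bulk only if the squared spike exceeds the ratio of dimension to sample size. The sample covariance has spikes $\lambda/d$, so it needs $\lambda^2>\gamma d^2$.

Averaging the periodogram over a fixed band in $(0,1/2)$ does no better. A band of width $w$ has ratio $\gamma/w$ and spike at most $\lambda\min\{1,(w+1/n)/(wd)\}$, which is subcritical when $\lambda^2\le\gamma d^2$. At $\lambda^2=\gamma d^2$, neither matrix has a separated eigenvalue. Yet the optimal squared overlap is $(1-1/d)/(1+\gamma^{1/2})$, which can be arbitrarily close to one.

## Supplementary material

### S1. *Conventions and cited results*

Constants $c$ depend only on the conditions, and never on $m$. The symbols $o$, $O$, $o_p$ and $O_p$ refer to $N\to\infty$ with $m$ fixed. Such bounds are proved along arbitrary sequences $B\in\mathcal B_N$, so they are uniform. We write $\xi=o_*(1)$ if

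$$
\lim_{m\to\infty}\limsup_{N\to\infty}\sup_B{\rm pr}(\|\xi\|>\epsilon)=0\quad\text{for every }\epsilon>0.
$$

We use two facts about Gaussian channels, for inputs with finite moments. Let $\mathcal I(\xi)$ be the mutual information between $\xi$ and $\xi$ plus standard Gaussian noise. If $\xi_t=A_t\xi$ for a differentiable family of matrices, and $\hat\xi_t$ is its posterior mean, then (Palomar & Verdú, 2006)

$$
d\mathcal I(\xi_t)/dt=\mathbb E\langle\xi_t-\hat\xi_t,\,d\xi_t/dt\rangle. \tag{S1}
$$

Linear interpolation between two inputs on the same probability space gives

$$
|\mathcal I(\xi_0)-\mathcal I(\xi_1)|^2\le\max(\mathbb E\|\xi_0\|^2,\mathbb E\|\xi_1\|^2)\;\mathbb E\|\xi_0-\xi_1\|^2. \tag{S2}
$$

Let $\mathcal C_s$ be the posterior covariance of $\xi$ given some data and an observation of $s^{1/2}\xi$ in independent standard Gaussian noise. Then (Payaró & Palomar, 2009, applied conditionally on the data)

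$$
d\,\mathbb E\,{\rm tr}\,\mathcal C_s/ds=-\mathbb E\|\mathcal C_s\|^2. \tag{S3}
$$

We also use a norm bound. Let $\mathcal Z$ be a centred, jointly Gaussian matrix with dimensions at most $n$. Put $\sigma^2=\max\{\rho(\mathbb E\mathcal Z^{\rm T}\mathcal Z),\rho(\mathbb E\mathcal Z\mathcal Z^{\rm T})\}$, and let $\nu^2$ be the spectral norm of the covariance matrix of its entries. Suppose that positive-definite $M_1$ and $M_2$ satisfy

$$
M_1^{-1}+\mathbb E\mathcal Z^{\rm T}M_2\mathcal Z\preceq I,\qquad M_2^{-1}+\mathbb E\mathcal ZM_1\mathcal Z^{\rm T}\preceq I. \tag{S4}
$$

Then, for a universal $c_0$ and all $t\ge0$,

$$
{\rm pr}\{\rho(\mathcal Z)>1+c_0(\nu\sigma)^{1/2}(\log n)^{3/4}+c_0\nu t\}\le e^{-t^2}. \tag{S5}
$$

This is Corollary 2.2 of Bandeira et al. (2023), combined with Lehner's formula, their Lemma 2.4, for the self-adjoint dilation and the test matrix ${\rm diag}(M_1,M_2)$.

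### S2. *The matrix equation*

Let $\mu$ be a finite, compactly supported measure on positive-semidefinite Hermitian matrices $S$, invariant under complex conjugation. For real $Q\succeq0$, put

$$
S_Q=S(I+QS)^{-1}=S^{1/2}(I+S^{1/2}QS^{1/2})^{-1}S^{1/2},\qquad \Psi(Q)=\int(S-S_Q)\,d\mu.
$$

On $\mathcal Q=\{0\preceq Q\prec I\}$, put $\Delta(Q)=\Psi(Q)-Q(I-Q)^{-1}$. Equation (2) has the form $\Delta(Q)=0$. Matrix inversion is decreasing and convex, so $\Psi$ is increasing and concave, and $\Delta$ is concave. Also $\Psi(0)=0$ and $\Psi\preceq\int S\,d\mu$.

**Lemma 1.** *The equation $\Delta(Q)=0$ has a largest solution $Q_*\in\mathcal Q$, and $Q_*\preceq\int S\,d\mu$. For $Q\in\mathcal Q$ the following hold:*

(a) *if $\Delta(Q)\prec0$, then $Q\succeq Q_*$;*

(b) *the derivative satisfies $\langle M,\Delta'(Q_*)M\rangle\le0$ for all real symmetric $M$;*

(c) *if $\Delta(Q)\succeq-E$ with $E\succeq0$, then $Q\preceq Q_*+({\rm tr}\,E)^{1/2}I$;*

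(d) *$\Delta(Q_*/2)\succeq Q_*^2/4$.*

*Proof.* For $E\succeq0$, the map $\Phi_E(Q)=I-\{I+E+\Psi(Q)\}^{-1}$ is increasing and concave. On $\mathcal Q$, the inequality $\Delta(Q)\succeq-E$ is equivalent to $Q\preceq\Phi_E(Q)$, and likewise with equality. The iterates of $\Phi_E$ from $I$ decrease to a fixed point $Q_E\in\mathcal Q$ that dominates every such $Q$.

Take $Q_*$ to be the fixed point for $E=0$. Then $Q_*\preceq\Psi(Q_*)\preceq\int S\,d\mu$. The matrix $Q_E$ increases with $E$. As $s\downarrow0$, the limit of $Q_{sI}$ is a solution that dominates $Q_*$, so it equals $Q_*$.

(a) Here $Q\succ\Phi_0(Q)$. Let $\theta$ be the largest number in $[0,1]$ with $Q\succeq\theta Q_*$. Then $Q\succ\Phi_0(\theta Q_*)\succeq\theta Q_*$, which forces $\theta=1$.

(b) With $G=I-Q$,

$$
\Delta'(Q)M=\int S_QMS_Q\,d\mu-G^{-1}MG^{-1}.
$$

Take $Q=Q_{sI}\succ0$. Concavity gives $\Delta'(Q)Q\preceq\Delta(Q)=-sI$. Hence the order-preserving map $M\mapsto G(\int S_QMS_Q\,d\mu)G$ sends $Q$ to at most $Q-sG^2$, and so has spectral radius below one. The maximum of

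$$
\Big\langle M,\int S_QMS_Q\,d\mu\Big\rangle\Big/\langle M,G^{-1}MG^{-1}\rangle
$$

is an eigenvalue of this map. Thus $\langle M,\Delta'(Q)M\rangle\le0$. Let $s\downarrow0$.

(c) Put $M=Q_E-Q_*\succeq0$ and $G=I-Q_*$. We have

$$
(G-M)^{-1}=G^{-1}+G^{-1}MG^{-1}+G^{-1}M(G-M)^{-1}MG^{-1}.
$$

Concavity of $\Psi$ and $(G-M)^{-1}\succeq G^{-1}$ give

$$
-E=\Delta(Q_E)\preceq\Delta'(Q_*)M-G^{-1}MG^{-1}MG^{-1}.
$$

Take the inner product with $M$ and use (b). This yields $\rho(M)^3\le{\rm tr}\{(G^{-1}M)^3\}\le\rho(M)\,{\rm tr}\,E$. Since $Q\preceq Q_E$, the claim follows.

(d) By concavity, $\Delta(Q_*/2)\succeq(Q_*/2)\{(I-Q_*)^{-1}-(I-Q_*/2)^{-1}\}\succeq Q_*^2/4$. ∎

Applying (c) in both directions shows that the largest solutions for two such maps satisfy

$$
\rho(Q_*-\widetilde Q_*)^2\le\sup_{Q\in\mathcal Q}\|\Psi(Q)-\widetilde\Psi(Q)\|_1. \tag{S6}
$$

This bound is free of the dimension and remains valid at the threshold.

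*Proof of Proposition 1.* Part (i) has been proved. With $M=B^*QB$, the integrand of (2) is $BM(I+M)^{-1}B^*$, and $\rho(M)\le L^2$. Therefore

$$
\frac1{1+L^2}\int\Sigma Q\Sigma\,dx\preceq\gamma Q(I-Q)^{-1}\preceq\int\Sigma Q\Sigma\,dx,\qquad (I-Q)^{-1}\preceq(1+L^2/\gamma)I. \tag{S7}
$$

If $Qv=0$, the first inequality and continuity give $Q\Sigma(x)v=0$ for all $x$. This proves (iii).

Pairing the second inequality with $Q$ gives

$$
\gamma({\rm tr}\,Q^2+{\rm tr}\,Q^3)\le\int{\rm tr}\{(Q\Sigma)^2\}\,dx\le\tau\,{\rm tr}\,Q^2.
$$

Since $({\rm tr}\,Q^2)^2\le{\rm tr}\,Q\;{\rm tr}\,Q^3$ and ${\rm tr}\,Q\le L^2/\gamma$, we obtain ${\rm tr}\,Q^2\le c(\tau-\gamma)_+$.

Finally, let $q=\rho(Q)$. Then $\Sigma(I+Q\Sigma)^{-1}\succeq\Sigma/(1+L^2q)$. Lemma 1(b) and (S7) give $\tau/\gamma\le\{(1+L^2q)/(1-q)\}^2\le1+cq$. ∎

### S3. *Reduction to finitely many cells*

Let $U$ be a real $N\times D$ matrix with orthonormal columns whose span contains the real and imaginary parts of the columns of every $B(x_j)$. Put $f=(f_1,\ldots,f_T)$ and

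$$
\Xi=\sum_jU^{\rm T}B(x_j)f\,\Omega_j,\qquad S_j=U^{\rm T}\Sigma(x_j)U,\qquad \mu_j=\frac{{\rm tr}\,\Omega_j}N,\qquad H=\sum_j\mu_jS_j.
$$

The $D\times T$ matrix $\Xi$ is real and Gaussian, with covariance operator $\mathbf Sw=\sum_jS_jw\Omega_j$ and $\rho(\mathbf S)\le L^2$. Put $\mathbf A=\mathbf S(I+\mathbf S)^{-1}$. In products with these operators, a $D\times D$ matrix acts by left multiplication. Let $\Psi^\circ$, $\Delta^\circ$ and the largest solution $Q^\circ$ be those of Lemma 1 for the measure with masses $\mu_j$ at $S_j$.

**Lemma 2.** *There are constants $\eta_m\to0$ such that, for each $m$ and all large $N$,*

$$
\mathbb E\|X-U\Xi\|^2\le\eta_m^2N,\qquad \sup_x\|(I-UU^{\rm T})B(x)\|\le\eta_m,\qquad \rho(Q-UQ^\circ U^{\rm T})\le\eta_m.
$$

*There is also a function $\zeta$ with $\zeta(0+)=0$, independent of $m$, $N$ and $B$, such that the eigenvalues $q_i$ of either $Q$ or $Q^\circ$ satisfy $\sum_i\min(q_i,\epsilon)\le\zeta(\epsilon)$.*

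*Proof.* On block $b$, replacing $B(t/T,\cdot)$ by $B(b/m,\cdot)$ has mean squared cost at most $n_b\varpi(1/m)^2$.

Next replace the resulting filter by the circular filter on the block with the same transfer function. This costs $o(n_b)$. To see this, approximate the transfer function uniformly by its Fejér mean of fixed degree $n$. For that polynomial the two filters agree except at $2n$ time points, and the approximation error tends to zero with $n$, uniformly over $\mathcal B_N$.

The circular filter multiplies $fe_{bk}$ by $B(b/m,k/n_b)$. Replacing this multiplier by $B(x_j)$, and dropping the at most $m$ frequencies that lie in no cell, costs at most $n_b\varpi(1/m)^2+mL^2$. The triangle inequality gives the first bound. The second follows from Condition 2.

For the third, use

$$
S_Q-\widetilde S_Q=(I+SQ)^{-1}(S-\widetilde S)(I+Q\widetilde S)^{-1}.
$$

On $\mathcal Q$ the inverses have spectral norm at most $1+L^2$. Also $\|\Sigma(x)-\Sigma(x_j)\|_1\le2L\varpi(2/m)$ on cell $j$, and $\mu_j=(\gamma m^2)^{-1}+O(N^{-1})$. Now apply (S6). Every solution of the discretized $N\times N$ equation is dominated by $UHU^{\rm T}$, so its largest solution is $UQ^\circ U^{\rm T}$.

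Finally, $Q\preceq\gamma^{-1}\int\Sigma\,dx$ and $UQ^\circ U^{\rm T}\preceq\sum_j\mu_j\Sigma(x_j)$, with $\sum_j\mu_j\le1/\gamma$. For any integer $n$, all the $B(x)$ are within $\varpi(2/n)$ of a common subspace of dimension at most $2rn^2$. Hence $\sum_i\min(q_i,\epsilon)\le2rn^2\epsilon+\varpi(2/n)^2/\gamma$. Minimize over $n$. ∎

### S4. *The posterior mean in an auxiliary model*

Let $V$ be an $N\times D$ standard Gaussian matrix, independent of $(\Xi,Z)$. Consider the observations

$$
Y^\circ=N^{-1/2}V\Xi+Z,\qquad Y^\dagger=VE^{1/2}+W_0, \tag{S8}
$$

where $E\succeq0$ is deterministic and $W_0$ is independent standard Gaussian noise. Let $\hat V$ and $\hat\Xi$ be the posterior means, and put $\hat Q=\hat V^{\rm T}\hat V/N$ and $\hat H=\hat\Xi\hat\Xi^{\rm T}/N$. Define

$$
\mathcal H^\circ(v)=v(I+H)-N^{-1}Y^\circ\{\mathbf A(v^{\rm T}Y^\circ)\}^{\rm T}.
$$

This is (5) with $Y^\circ$ in place of $Y^{(1)}$, $a_0=I+H$ and $a_j=S_j(I+S_j)^{-1}$.

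**Lemma 3.** *Fix $m$ and $s\in(0,1]$, and let $E_0\succeq0$ be bounded in $N$. There are $s_N\in[s,2s]$ such that, for $E=E_0+s_NI$, we have $V^{\rm T}\hat V/N=\hat Q+o_p(1)$ and, with probability tending to one,*

$$
Q^\circ\preceq\hat Q\preceq Q^\circ+({\rm tr}\,E_0+3Ds)^{1/2}I.
$$

*If $E_0=0$, then also $\|\mathcal H^\circ(\hat V)\|^2\le cDsN$ with probability tending to one.*

*Proof.* The variables $\|V\|^2/N$, $\|\Xi\|^2/N$ and $\rho(Y^\circ)^2/N$ are bounded in every $L^p$. So are

$$
N^{1/2}(V^{\rm T}V/N-I),\qquad N^{1/2}(\Xi\Omega_j\Xi^{\rm T}/N-\mu_jS_j). \tag{S9}
$$

These bounds pass to conditional expectations, and they supply the uniform integrability used below. Write $\mathcal D$ for the observations (S8).

*Linear equations.* Given $(V,\mathcal D)$, the matrix $\Xi$ is Gaussian with covariance at most $\mathbf S$. Its mean $\Xi_V$ solves $(I+\mathbf SV^{\rm T}V/N)\Xi_V=N^{-1/2}\mathbf S(V^{\rm T}Y^\circ)$. Thus

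$$
\Xi_V=N^{-1/2}\mathbf A(V^{\rm T}Y^\circ)-\mathbf A\{(V^{\rm T}V/N-I)\Xi_V\}, \tag{S10}
$$

where the last term is bounded in every $L^p$. Similarly,

$$
\mathbb E(V\mid\Xi,\mathcal D)\,(I+E+\Xi\Xi^{\rm T}/N)=N^{-1/2}Y^\circ\Xi^{\rm T}+Y^\dagger E^{1/2}.
$$

Taking expectations given $\mathcal D$ in both equations and using (S9), we get

$$
\hat\Xi=N^{-1/2}\mathbf A(\hat V^{\rm T}Y^\circ)+O_p(1),\qquad
\hat V(I+E+H)=N^{-1/2}Y^\circ\hat\Xi^{\rm T}+Y^\dagger E^{1/2}+O_p(1).
$$

If $E_0=0$, then $\mathcal H^\circ(\hat V)=s_N(V-\hat V)+s_N^{1/2}W_0+O_p(1)$. The norms of $V$, $\hat V$ and $W_0$ are at most $2(ND)^{1/2}$ with probability tending to one. This proves the last assertion.

*Posterior fluctuations.* Let $\mathcal C_V$ and $\mathcal C_\Xi$ be the posterior covariance operators. Since $\mathbb E\,{\rm tr}\,\mathcal C_V\le ND$, identity (S3) gives an $s_N\in[s,2s]$ with $\mathbb E\|\mathcal C_V\|^2\le ND/s$. Hence $\rho(\mathcal C_V)=o_p(N)$. By (S10) and the law of total variance,

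$$
\rho(\mathcal C_\Xi)\le L^2+2\rho(\mathcal C_V)\rho(Y^\circ)^2/N+O_p(1)=o_p(N).
$$

Let $(V',\Xi')$ be a conditionally independent draw from the posterior. Each entry of $(V-\hat V)^{\rm T}V'/N$ has mean zero and variance at most $\rho(\mathcal C_V)\|V'\|^2/N^2$, given $(V',\mathcal D)$. The same argument applies with $\hat V$ in place of $V'$, and to $\Xi$. Therefore

$$
R:=V^{\rm T}V'/N=\hat Q+o_p(1),\qquad V^{\rm T}\hat V/N=\hat Q+o_p(1),\qquad \Xi'\Xi^{\rm T}/N=\hat H+o_p(1). \tag{S11}
$$

*Integration by parts in $\Xi$.* Put $\theta=(\hat Q,\hat H)$. Let $\varphi(\theta)$ be a symmetric-matrix-valued $C^1$ function whose support, values and first derivatives are bounded uniformly in $N$. Set $\mathbf L=(I+\hat Q\mathbf S)^{-1}\varphi(\theta)$.

Perturbing $\Xi$ in a direction $w$ changes $Y^\circ$ by $N^{-1/2}Vw$. The derivative of the posterior mean of any function of $(V',\Xi')$ is therefore its posterior covariance with $\langle w,R\Xi'\rangle$. Gaussian integration by parts gives

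$$
\mathbb E\langle\Xi,\mathbf L\hat\Xi\rangle=\mathbb E\langle R\Xi',\mathbf S\mathbf L(\Xi'-\hat\Xi)\rangle+\sum_\alpha\mathbb E\,\partial_{w_\alpha}\theta_\alpha,
\qquad w_\alpha=\mathbf S\frac{\partial\mathbf L}{\partial\theta_\alpha}\hat\Xi, \tag{S12}
$$

where $\alpha$ indexes the finitely many coordinates of $\theta$.

On the support of $\varphi$, the matrices $w_\alpha$, $\hat V$ and $\hat\Xi$ have norm $O(N^{1/2})$. The derivative $\partial_{w_\alpha}\theta_\alpha$ is $N^{-1}$ times the posterior covariance of $\langle w_\alpha,R\Xi'\rangle$ with a linear form in $V'$ or $\Xi'$ whose coefficients have norm $O(N^{1/2})$. The first variable has posterior standard deviation $O_p(N)$, and the second has $o_p(N)$. Hence the sum in (S12) is $o(N)$.

Replace $R$ by $\hat Q$ using (S11), and condition on $\mathcal D$. Then (S12) becomes

$$
\mathbb E\langle\hat\Xi,(I+\hat Q\mathbf S)\mathbf L\hat\Xi\rangle=\mathbb E\langle\Xi,\hat Q\mathbf S\mathbf L\Xi\rangle+o(N).
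$$

The left-hand side is $N\,\mathbb E\,{\rm tr}(\varphi\hat H)$. By (S9), the expectation on the right is

$$
\mathbb E\sum_j{\rm tr}\{\hat QS_j(I+\hat QS_j)^{-1}\varphi\,\Xi\Omega_j\Xi^{\rm T}\}=N\,\mathbb E\,{\rm tr}\{\varphi\Psi^\circ(\hat Q)\}+o(N).
$$

Take $\varphi=\chi(\theta)\{\hat H-\Psi^\circ(\hat Q)\}$, where $\chi\ge0$ is an arbitrary smooth cut-off. Since $\theta=O_p(1)$,

$$
\hat H=\Psi^\circ(\hat Q)+o_p(1). \tag{S13}
$$

*Integration by parts in $V$.* Perturbing $V$ in a direction $w$ produces posterior covariances with $\langle w,V'(\Xi'\Xi^{\rm T}/N+E)\rangle$. Apply integration by parts to $\mathbb E\langle V,\hat V\varphi(\theta)\rangle$, where $\varphi$ now need not be symmetric. The terms that differentiate $\varphi$ are $o(N)$, by the same bound as before. Using (S9) and (S11),

$$
\mathbb E\,{\rm tr}(\hat Q\varphi)=\mathbb E\,{\rm tr}\{(\hat H+E)(I-\hat Q)\varphi\}+o(1).
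$$

Take $\varphi=\chi(\theta)\{\hat Q-(\hat H+E)(I-\hat Q)\}^{\rm T}$. It follows that $(I+\hat H+E)(I-\hat Q)=I+o_p(1)$.

Together with (S13), this shows that $\hat Q\in\mathcal Q$ with probability tending to one and that $\Delta^\circ(\hat Q)=-E+o_p(1)$. Hence $-(E_0+3sI)\preceq\Delta^\circ(\hat Q)\prec0$ with probability tending to one. Lemma 1(a) and (c) complete the proof. ∎

### S5. *The eigenproblem captures the posterior mean*

**Lemma 4.** *For fixed $m$, uniformly over $v\in\mathbb R^{N\times D}$,*

$$
N^{-1}\langle v^{\rm T}Z,\mathbf A(v^{\rm T}Z)\rangle\le{\rm tr}[v\{I+H-(Q^\circ)^2/4\}v^{\rm T}]+o_p(1)\|v\|^2.
$$

*Proof.* Put $G=I-Q^\circ/2$ and

$$
K=G^{-1}+\sum_j\mu_jS_j(I+Q^\circ S_j/2)^{-1}=I+H-\Delta^\circ(Q^\circ/2).
$$

By Lemma 1(d), $I\preceq K\preceq I+H-(Q^\circ)^2/4$. It therefore suffices to show that the Gaussian operator

$$
\mathcal Z(v)=N^{-1/2}\mathbf A^{1/2}(K^{-1/2}v^{\rm T}Z)
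$$

has norm at most $1+o_p(1)$.

Let $M_1$ be right multiplication by $K^{1/2}GK^{1/2}$. Let $M_2=(I-\mathbf A^{1/2}G\mathbf A^{1/2})^{-1}$, which is positive definite because $\rho(\mathbf A)<1$. Since $\mathbb EZ^{\rm T}Z=NI$, we have $\mathbb E\mathcal ZM_1\mathcal Z^{\rm T}=\mathbf A^{1/2}G\mathbf A^{1/2}$. Next,

$$
\mathbf A^{1/2}M_2\mathbf A^{1/2}=\mathbf S(I+Q^\circ\mathbf S/2)^{-1},\qquad \mathbb EZ\Omega_jZ^{\rm T}=N\mu_jI.
$$

So $\mathbb E\mathcal Z^{\rm T}M_2\mathcal Z$ is right multiplication by $K^{-1/2}(K-G^{-1})K^{-1/2}$. Both conditions in (S4) hold with equality.

The operator $\mathcal Z$ consists of $D$ copies of $N^{-1/2}Z^{\rm T}$, multiplied on each side by a contraction. Hence $\sigma=O(1)$ and $\nu^2\le D/N$. Apply (S5). ∎

From now on let $O$ be uniform on the orthogonal group, and let $Y=OX+Z$. Steps 1 and 2 are equivariant, so $O^{\rm T}PO$ has the law that $P$ has under the loadings $B$. We couple this model with (S8) by setting $V=OU\mathcal W^{1/2}$, where $\mathcal W$ is an independent standard $D\times D$ Wishart matrix with $N$ degrees of freedom. Then $V$ is standard Gaussian, and

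$$
\mathbb E\|N^{-1/2}V-OU\|^2=O(N^{-1}). \tag{S14}
$$

**Lemma 5.** *We have $U^{\rm T}O^{\rm T}POU\succeq Q^\circ-o_*(1)I$, with a scalar error term.*

*Proof.* Fix $\epsilon\in(0,1)$. Let $\Theta$ be the spectral projection of $Q^\circ$ for eigenvalues below $\epsilon$, and put $\mathcal H^\epsilon(v)=\mathcal H^\circ(v)+\epsilon^2v\Theta$.

By Lemma 2 and (S14), $N^{-1/2}\rho(Y^{(1)}-Y^\circ)=o_*(1)$. Also $N^{-1/2}\rho(Y^\circ)\le c$ with probability tending to one. The operator $w\mapsto\sum_ja_jw\Omega_j$ has norm at most $\max_j\rho(a_j)$, and $\rho(H)\le c$. Hence the array $a\in\mathcal A_m$ closest to the coefficients of $\mathcal H^\epsilon$ satisfies

$$
\rho(\mathcal H_a-\mathcal H^\epsilon)=o_*(1).
$$

The subspace $\{v:v^{\rm T}V=0\}$ has codimension $D^2$, and on it $v^{\rm T}Y^\circ=v^{\rm T}Z$. Since $(Q^\circ)^2/4+\epsilon^2\Theta\succeq\epsilon^2I/4$, Lemma 4 gives $\langle v,\mathcal H^\epsilon v\rangle\ge\{\epsilon^2/4-o_p(1)\}\|v\|^2$ there. By the Courant–Fischer theorem, the $(D^2+1)$th smallest eigenvalue of $\mathcal H_a$ is at least $\epsilon^2/4-o_*(1)$. Whenever it is at least $\epsilon^2/5$, the definition of $P$ gives

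$$
\|(I-P)v\|\le5\epsilon^{-2}\|\mathcal H_a(v)\|\quad\text{for all }v. \tag{S15}
$$

Take $\hat V$ from Lemma 3 with $E_0=0$ and $s=D^{-4}$. By Lemmas 2 and 3, with probability tending to one,

$$
\|\mathcal H^\circ(\hat V)\|^2/N\le cD^{-3},\qquad \|\hat V\|^2/N\le c,\qquad \|\hat V\Theta\|^2/N\le\zeta(\epsilon)+(3/D)^{1/2}.
$$

Thus (S15) yields $N^{-1/2}\|(I-P)\hat V\|\le5\zeta(\epsilon)^{1/2}+o_*(1)$. Expanding $(V-\hat V)^{\rm T}P(V-\hat V)\succeq0$ gives

$$
V^{\rm T}PV\succeq V^{\rm T}\hat V+\hat V^{\rm T}V-\hat V^{\rm T}\hat V-2\rho(V)\|(I-P)\hat V\|I.
$$

By Lemma 3, $V^{\rm T}PV/N\succeq Q^\circ-\{10\zeta(\epsilon)^{1/2}+o_*(1)\}I$. The projection $P$ does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$ and use (S14). ∎

### S6. *Proofs of Theorems 1 and 2*

For any sequences $x$ and $x'$, let $F$ be the real $N\times4r$ matrix formed from the real and imaginary parts of $B(x)$ and $B(x')$. Then $\|F\|^2\le2L^2$, and Lemmas 2 and 5 give

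$$
F^{\rm T}O^{\rm T}POF\succeq F^{\rm T}QF-o_*(1)I. \tag{S16}
$$

**Lemma 6.** *The data $Y$ can be supplemented by a side observation such that the posterior mean $\hat F$ and posterior covariance $\mathcal C$ of $OF$ satisfy*

$$
\mathbb E\|\mathcal C\|^2\to0,\qquad \mathbb E\|\hat F^{\rm T}\hat F-F^{\rm T}QF\|\to0.
$$

*Proof.* Observe $(sN)^{1/2}OF$ in independent standard Gaussian noise. Let $\hat F_s$ be the posterior mean of $OF$, and put $\beta(s)=\mathbb E\|\hat F_s\|^2$. In the auxiliary model, observe $Y^\circ$ and a noisy version of $s^{1/2}VU^{\rm T}F$. Let $\beta^\circ(s)$ be the corresponding quantity for $N^{-1/2}VU^{\rm T}F$. Both functions are nondecreasing.

Let $\mathcal I(s)$ and $\mathcal I^\circ(s)$ be the mutual informations of these two Gaussian channels. By (S1),

$$
\frac{d\mathcal I}{ds}=\frac N2\{\|F\|^2-\beta(s)\},\qquad \frac{d\mathcal I^\circ}{ds}=\frac N2\{\|U^{\rm T}F\|^2-\beta^\circ(s)\}.
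$$

By (S2), (S14) and Lemma 2, $|\mathcal I(s)-\mathcal I^\circ(s)|\le\{c\eta_m+o(1)\}N$ for $s\le2$. Fix $s\le1$ and integrate over $[s,2s]$ to obtain

$$
\beta(s)\le\beta^\circ(2s)+c\eta_m/s+o(1).
$$

The side observation defining $\beta^\circ(2s)$ is equivalent to that in (S8) with matrix $E_0=2sU^{\rm T}FF^{\rm T}U$, whose trace is at most $4sL^2$. Adding a positive multiple of $I$ to $E_0$ can only increase the second moment of the posterior mean. Lemma 3, with that multiple arbitrarily small, gives

$$
\beta^\circ(2s)\le{\rm tr}(F^{\rm T}UQ^\circ U^{\rm T}F)+cs^{1/2}+o(1).
$$

The function $\beta$ does not depend on $m$. Letting $m\to\infty$ therefore yields

$$
\beta(s)\le{\rm tr}(F^{\rm T}QF)+cs^{1/2}+o(1). \tag{S17}
$$

By (S3), there is a strength in $[s/2,s]$ at which $\mathbb E\|\mathcal C\|^2\le4L^2/(sN)$. Let $\hat F$ be the posterior mean at that strength. For fixed $m$, the projection $P$ has bounded rank and is a function of $Y$ and independent randomness. Hence $\mathbb E\|P(OF-\hat F)\|^2=O\{\mathbb E\rho(\mathcal C)\}\to0$, and

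$$
F^{\rm T}O^{\rm T}POF=\hat F^{\rm T}P\hat F+o_p(1)\preceq\hat F^{\rm T}\hat F+o_p(1)I. \tag{S18}
$$

Since $\hat F$ does not depend on $m$, (S16) and (S18) show that the negative part of the bounded matrix $\hat F^{\rm T}\hat F-F^{\rm T}QF$ tends to zero in probability. By (S17), its expected trace is at most $cs^{1/2}+o(1)$. So is its expected trace norm. Let $s$ tend to zero sufficiently slowly with $N$. ∎

*Proof of Theorem 1.* Give the estimator the side observation of Lemma 6. Put $b=OB(x)$, with posterior mean $\hat b$. Then $\hat b^*\hat b=B(x)^*QB(x)+o_p(1)$, and all these matrices are bounded.

The posterior mean of $bb^*$ differs from $\hat b\hat b^*$ by a fixed linear combination of blocks of $\mathcal C$, whose norm is at most $c\|\mathcal C\|$. The Bayes risk is therefore

$$
\|\Sigma(x)\|^2-\mathbb E\|\hat b^*\hat b\|^2+o(1)=\|\Sigma(x)\|^2-\|B(x)^*QB(x)\|^2+o(1)=\mathcal R(x)+o(1).
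$$

This proves (i).

For (ii), write $\Pi=B(x)z$ with $\|z\|^2=1/\lambda$, where $\lambda$ is the eigenvalue. The posterior variance of $\widetilde\Pi^*bz$ is $O\{\rho(\mathcal C)\}$. Thus

$$
|\widetilde\Pi^*O\Pi|^2\le\|\hat bz\|^2+o_p(1)=\Pi^*Q\Pi+o_p(1),
$$

and bounded convergence applies. ∎

*Proof of Theorem 2.* Relation (S18) also holds for the side observation in the statement of Lemma 6. Together with (S16), it gives $F^{\rm T}(O^{\rm T}PO-Q)F=o_*(1)$. By equivariance, $B(x)^*(P-Q)B(x')=o_*(1)$ under the loadings $B$. This function of $(x,x')$ is bounded and equicontinuous, so a finite grid gives (8).

Since $\|P\Sigma P-\Sigma\|^2=\|\Sigma\|^2-\|B^*PB\|^2$, (7) will follow from

$$
\lim_{m\to\infty}\limsup_{N\to\infty}\sup_B\mathbb E\sup_x\|\widehat\Sigma(x)-P\Sigma(x)P\|^2=0. \tag{S19}
$$

Fix $m$. The noise $Z-mW$ is independent of $(X,P)$, and $P$ has bounded rank. In $P\widehat\Gamma_{bk}P$, the cross terms therefore vanish in mean square. So does the pure noise term, after subtracting $(1+m^2)P$ when $k=0$.

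For the signal term,

$$
\mathbb EX_sX_t^{\rm T}=\int_0^1B(s/T,\omega)B(t/T,\omega)^*e^{2\pi{\rm i}(s-t)\omega}\,d\omega.
$$

Its trace norm is at most $L^2$ and, by equicontinuity, tends to zero uniformly as $|s-t|\to\infty$. By the Gaussian fourth-moment formula, $n_b^{-1}\sum_tX_tX_{t-k}^{\rm T}$ minus its mean tends to zero in mean square in the Frobenius norm. The lag-window sum of the means is, up to $o(1)$, the block average of the Fejér means of $\Sigma$. That average tends to $\Sigma(x)$ uniformly as $m\to\infty$. This proves (S19). ∎

### S7. *Proofs of Theorem 3 and Corollary 1*

*Proof of Theorem 3.* Let $F$ now collect the real and imaginary parts of $B$ on a fixed finite grid. Since $\overline{B(u,\omega)}=B(u,-\omega)$, (8) gives $F^{\rm T}PF=F^{\rm T}QF+o_*(1)$. The polar decompositions of $PF$ and $Q^{1/2}F$ then give an orthogonal $J$ with $PF=JQ^{1/2}F+o_*(1)$. The grid is arbitrary, so by equicontinuity $J$ can be chosen with

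$$
\sup_x\|(P-JQ^{1/2})B(x)\|=o_*(1). \tag{S20}
$$

By (S19), $\widehat\Sigma(x)=JQ^{1/2}\Sigma(x)Q^{1/2}J^{\rm T}+o_*(1)$ uniformly in $x$. Multiplying (2) on both sides by $Q^{1/2}$ gives

$$
Q^2(I-Q)^{-1}=\gamma^{-1}\int g\{Q^{1/2}\Sigma(x)Q^{1/2}\}\,dx.
$$

By polynomial approximation, a continuous function of bounded Hermitian matrices is uniformly continuous in spectral norm, uniformly in the dimension. Hence $\rho(Q^\sharp-JQJ^{\rm T})=o_*(1)$. With $\psi(q)=\{q/(q+\kappa)\}^{1/2}$ and $\kappa$ fixed,

$$
\sup_x\|\Sigma^\sharp(x)-J\psi(Q)\Sigma(x)\psi(Q)J^{\rm T}\|=o_*(1).
$$

It remains to remove $\psi(Q)$. Condition 3 gives $\Sigma Q\Sigma\succeq\delta\Sigma^2$, so $\int\Sigma^2dx\preceq cQ$ by (S7). Put $\Upsilon=I-\psi(Q)$. Since $q\{1-\psi(q)\}^2\le\min(q,\kappa)$, Lemma 2 gives

$$
\int\|\Upsilon B(x)\|^4dx\le r\int\|\Sigma(x)\Upsilon\|^2dx\le c\,{\rm tr}(Q\Upsilon^2)\le c\,\zeta(\kappa).
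$$

By equicontinuity, $\sup_x\|\Upsilon B(x)\|\to0$ as $\kappa\downarrow0$, uniformly over the models considered. Choosing first $\kappa$ and then $m$ proves (i). The statement on eigencurves follows from Weyl's inequality.

Now let $\Pi$ be a unit eigenvector of $\Sigma(x)$ with eigenvalue at least $\delta$, so that $\Pi=B(x)z$ with $\|z\|\le\delta^{-1/2}$. For every unit vector $p$, (S20) and (8) give

$$
\|(Q^\sharp)^{1/2}p-P\Pi\|\le\|p-J\Pi\|+o_*(1),\qquad \|P\Pi\|^2=\Pi^*Q\Pi+o_*(1).
$$

Since $\Pi^*Q\Pi\ge\delta$, the estimate (6) satisfies

$$
|\widehat\Pi^*\Pi-(\Pi^*Q\Pi)^{1/2}|\le c\|p-J\Pi\|+o_*(1), \tag{S21}
$$

uniformly in $x$, $\Pi$ and $p$. At a separated eigenvalue, part (i) and the theorem of Davis & Kahan (1970) make $\|p-J\Pi\|$ arbitrarily small, after multiplying $p$ by a unimodular scalar. This proves (ii). ∎

*Proof of Corollary 1.* Choose $\ell$ so that $\varpi(2\ell)$ is small, and put $g_0=\min(g_\ell,\delta)$. Apply Theorem 3(i) with an accuracy $\epsilon_1$ much smaller than $g_0$.

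By Weyl's inequality, at each point $u_i$ selected in Step 5 the $r+1$ largest eigenvalues of $\Sigma(u_i)$ have gaps of at least $g_0-4\epsilon_1$. By the Davis–Kahan theorem, the computed eigenvectors are within $c\epsilon_1/g_0$ of the vectors $\pm J\Pi_j(u_i)$, in some order.

Distinct members of $\{\pm J\Pi_j(u_i)\}$ are at least $\sqrt2$ apart, and each $\Pi_j$ moves by at most $\varpi(2\ell)$ between successive selected points. The matching therefore continues every label and sign correctly. After one relabelling and one choice of signs,

$$
\max_j\sup_u\|p_j(u)-J\Pi_j(u)\|\le c\epsilon_1/g_0+\varpi(\ell).
$$

The right-hand side can be made arbitrarily small. Theorem 3(i) then gives the bound for $\widehat\lambda_j$, and (S21) gives the bound for $\widehat\Pi_j$. ∎
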